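# Short Proofs for Top-k Selection by Preference-based Racing

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the two theorems of Busa-Fekete, Szörényi, Weng, Cheng and Hüllermeier (2013) on selecting the best options from noisy pairwise comparisons. For Copeland's ranking, we bound the expected number of comparisons in two displayed lines, without any concentration inequality. This gives the published bound if one comparison serves both orders of a pair. If the two orders are sampled separately, as in the published pseudocode, the published bound is false. It becomes true when the constant $2$ inside its logarithm is replaced by $2\sqrt e$, and no smaller constant works. We also give short proofs of the error guarantee and of the theorem for the sum of expectations ranking, the latter with about half the published number of comparisons.

## 1. Introduction

Consider a learner who must find the best $\kappa$ of $K$ options and can only observe noisy comparisons between two options at a time. A *racing algorithm* (Maron & Moore, 1994) maintains a confidence interval for each unknown quantity, and stops sampling that quantity once it no longer affects the answer. Busa-Fekete et al. (2013) adapted this idea to pairwise preferences in their algorithm PBR.

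They state two theorems of their own, and we treat both. The first concerns Copeland's ranking. It gives an error guarantee and bounds the expected number of comparisons by

$$
\sum_{i=1}^K\sum_{j\ne i}\left\lceil \frac{1}{2\Delta_{i,j}^2}\log\frac{2K^2n_{\max}}{\delta}\right\rceil . \tag{1}
$$

Here $\Delta_{i,j}$ is the advantage of option $i$ over option $j$, $n_{\max}$ is a sampling budget, and $1-\delta$ is the confidence. The second theorem is a high-probability bound for the sum of expectations ranking.

The usual analysis of a race assumes that all intervals are valid and waits until they are narrow enough. This yields about four times (1), and a bound in expectation then needs a further estimate for the runs in which an interval fails. We avoid both steps. A pair that is still racing corresponds to a random walk that is still inside a square-root boundary, and taking the expectation of this one inequality gives the bound.

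The published statements need two qualifications, both forced by counterexamples. Bound (1) needs the correction described in the abstract when $(i,j)$ and $(j,i)$ are sampled separately. The second theorem holds for the strategy described in the text of the original paper, but not for its pseudocode taken literally.

Sections 2 and 3 fix the setting and the algorithm. Section 4 states the guarantees, Section 5 gives the counterexamples, and Section 6 discusses related work. The proofs of the theorems are in the appendix.

## 2. Problem Setting and Terminology

### 2.1. Pairwise Comparisons

Let $1\le\kappa<K$, and identify the options with $[K]=\{1,\dots,K\}$. For $i\ne j$, let $y^t_{i,j}\in[0,1]$ be the outcome of the $t$-th comparison of $i$ with $j$. The original setting allows the values $1$, $1/2$ and $0$ for a win, a neutral outcome and a loss. The arrays $(y^t_{i,j})_{i\neq j}$, $t=1,2,\dots$, are independent and identically distributed. We write

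$$
y_{i,j}=\mathbb E[y^t_{i,j}]=1-y_{j,i},\qquad \Delta_{i,j}=y_{i,j}-\tfrac12 .
$$

Entries of the same array may be dependent, so the model covers two ways of sampling:

- With *separate* sampling, $y^t_{i,j}$ and $y^t_{j,i}$ come from two independent comparisons.
- With *shared* sampling, one comparison supplies both, and $y^t_{j,i}=1-y^t_{i,j}$.

### 2.2. Ranking Procedures

Copeland's ranking (CO) and the sum of expectations ranking (SE) use the respective scores

$$
d_i=\#\{j\ne i: y_{i,j}>\tfrac12\},\qquad y_i=\frac1{K-1}\sum_{j\ne i}y_{i,j}.
$$

A set of $\kappa$ options is *optimal* for a score if it has the largest total score among such sets. Equivalently, no option outside it scores strictly higher than an option inside it.

## 3. Preference-based Racing Algorithm

Fix $\delta\in(0,1)$ and an integer $n_{\max}\ge1$, and put

$$
L=\log\frac{2K^2n_{\max}}{\delta},\qquad c_n=\sqrt{\frac{L}{2n}} .
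$$

Note that $L>\log 8>2$.

> **Algorithm 1** PBR (Busa-Fekete et al., 2013)
>
> 1. Let $A$ contain all pairs $(i,j)$ with $i\ne j$, and set all counts $n_{i,j}$ to $0$.
> 2. While $A\neq\emptyset$ and all $n_{i,j}\le n_{\max}$, play one round:
>    - For each $(i,j)\in A$, observe the next outcome. Update $n_{i,j}$, the sample mean $\bar y_{i,j}$, and the interval $[\ell_{i,j},u_{i,j}]=[\bar y_{i,j}-c_{n_{i,j}},\,\bar y_{i,j}+c_{n_{i,j}}]$.
>    - Call the sampling strategy, which removes pairs from $A$ and proposes a set $B$.
> 3. Return $B$.

There are at most $n_{\max}+1$ rounds. A removed pair never returns, and it keeps its last mean and interval. A pair that is sampled in round $n$ therefore receives its $n$-th outcome.

The only concentration result we use is the inequality of Hoeffding (1963): the average of $n$ independent $[0,1]$-valued variables deviates from its expectation by more than $c$ with probability at most $2e^{-2nc^2}$. Let $\mathcal E$ be the event that

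$$
\Big|\frac1n\sum_{t=1}^n y^t_{i,j}-y_{i,j}\Big|\le c_n\qquad\text{for all } i\ne j\text{ and }1\le n\le n_{\max}+1 .
$$

The case $n=1$ always holds, because $c_1>1$. A union bound over the other cases gives

$$
\mathbf P(\mathcal E)\ge 1-2K^2n_{\max}e^{-L}=1-\delta .
$$

## 4. Sampling Strategies

### 4.1. Copeland's Ranking

Call a pair *resolved* if its interval does not contain $1/2$. The strategy counts the resolved wins and losses of each option,

$$
w_i=\#\{j\neq i:\ell_{i,j}>\tfrac12\},\qquad z_i=\#\{j\neq i:u_{i,j}<\tfrac12\}.
$$

Write $j\lhd i$ if $K-z_j<w_i$. The sets of selected and discarded options are

$$
C=\big\{i:\#\{j:j\lhd i\}>K-\kappa\big\},\qquad D=\big\{i:\#\{j:i\lhd j\}>\kappa\big\}.
$$

A pair $(i,j)$ is removed if it is resolved, or if both $i$ and $j$ lie in $C\cup D$. The proposed set $B$ is optimal for the empirical score $\bar d_i=\#\{j\neq i:\bar y_{i,j}>1/2\}$, with ties broken arbitrarily. This is Procedure 2 of Busa-Fekete et al. (2013) without any change, and the resulting algorithm is called PBR-CO.

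**Theorem 1.** *Assume $\Delta_{i,j}\ne0$ for all $i\neq j$.*

*(a) The final counts of PBR-CO satisfy*

$$
\mathbb E[n_{i,j}]\le\frac{L+1/2}{2\Delta_{i,j}^2}=\frac1{2\Delta_{i,j}^2}\log\frac{2\sqrt e\,K^2n_{\max}}{\delta}. \tag{2}
$$

*The expected number of comparisons is at most (1) with shared sampling, and at most the sum of (2) over $i\neq j$ with separate sampling.*

*(b) On the event $\mathcal E$, which has probability at least $1-\delta$, the output is optimal for Copeland's ranking whenever one of the following holds:*

- *(i) the final counts satisfy $n_{i,j}\le n_{\max}$ for all $i\ne j$;*
- *(ii) $L/(2\Delta_{i,j}^2)\le n_{\max}$ for all $i\neq j$.*

The published error guarantee carries the proviso $n_{i,j}\le n_{\max}$. Case (i) covers it when $n_{i,j}$ means the random count. Case (ii) covers it when $n_{i,j}$ means the corresponding summand of (1).

### 4.2. Sum of Expectations Ranking

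At the start of round $n$, let $G$ be the set of *active* options, those neither selected nor discarded. Let $\tilde\kappa$ be $\kappa$ minus the number of options already selected. All pairs $(i,j)$ with $i\in G$ are sampled. Averaging their intervals over all $j\ne i$ gives

$$
[\ell_i,u_i]=[\bar y_i-c_n,\ \bar y_i+c_n],\qquad \bar y_i=\frac1{K-1}\sum_{j\ne i}\bar y_{i,j}.
$$

An option $i\in G$ is then

- *selected* if $u_j<\ell_i$ for at least $|G|-\tilde\kappa$ options $j\in G$;
- *discarded* if $u_i<\ell_j$ for at least $\tilde\kappa$ options $j\in G$.

In either case all pairs with first index $i$ are removed, which freezes $\bar y_i$. The set $B$ consists of $\kappa$ options with the largest $\bar y_i$, frozen or not. We call this algorithm PBR-SE. It follows the text of Busa-Fekete et al. (2013) in using full row averages and counts of the form "at least". Section 5.2 explains why their pseudocode has to be read this way.

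Number the options so that $y_1\le\dots\le y_K$, and let $I=\{K-\kappa+1,\dots,K\}$. Define the gaps $g_i=y_i-y_{K-\kappa}$ for $i\in I$, and $g_i=y_{K-\kappa+1}-y_i$ for $i\notin I$.

**Theorem 2.** *Assume $y_{K-\kappa}<y_{K-\kappa+1}$, and let $m_i=\lfloor 8L/g_i^2\rfloor+1$. If $n_{\max}\ge\max_i m_i$, then with probability at least $1-\delta$, PBR-SE returns $I$ after at most $(K-1)\sum_i m_i$ comparisons.*

The published theorem assumes that all scores are distinct, and has $b_i=\lceil16L/g_i^2\rceil$ in place of $m_i$. It follows from Theorem 2 because $m_i\le b_i$.

## 5. Two Special Cases

### 5.1. Two Options

The next result shows that (1), which is the case $\gamma=2$, fails with separate sampling. It also shows that the constant $2\sqrt e$ in (2) cannot be lowered, even if the ceilings are kept.

**Proposition 3.** *Let $2\le\gamma<2\sqrt e$. With separate sampling, there is an instance on which the expected number of comparisons of PBR-CO exceeds*

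$$
\sum_{i}\sum_{j\ne i}\left\lceil\frac1{2\Delta_{i,j}^2}\log\frac{\gamma K^2n_{\max}}\delta\right\rceil .
$$

*Proof.* Take $K=2$, $\kappa=1$, $n_{\max}=100$ and $\delta=800e^{-10}\approx0.036$, so that $L=10$. Let option 1 win with probability $1-\varepsilon$ and lose otherwise. Since $0\le 2\log(\gamma/2)<1$, for small $\varepsilon>0$ the displayed sum is

$$
2\left\lceil\frac{20+2\log(\gamma/2)}{(1-2\varepsilon)^2}\right\rceil=42 .
$$

For $\gamma=2$, the choice $\varepsilon=0.01$ suffices.

As long as no pair is resolved, $C=D=\emptyset$ and no pair is removed. For $n\le20$ we have $c_n\ge1/2$, so no pair is resolved in these rounds. Every run therefore has at least 21 rounds and 42 comparisons. With positive probability, both ordered pairs record 11 wins and 10 losses in the first 21 rounds, and the race continues. Hence the expectation exceeds 42. ∎

### 5.2. Three Options

Procedure 3 of Busa-Fekete et al. (2013) differs from their text in two respects. It has "more than" in place of "at least" in both tests, and it sums the intervals only over $j\in G\setminus\{i\}$. Either feature makes their second theorem false.

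To see this, take $K=3$, $\kappa=1$ and deterministic outcomes, with $y_{3,1}=1$, $y_{1,3}=0$ and all other entries $1/2$. The scores are $1/4$, $1/2$ and $3/4$.

With "more than", selection requires more than $|G|-1$ other active options, which is impossible. Discarding option 2 or 3 requires two active options with higher estimates, which never happens.

With "at least" but restricted sums, option 1 is discarded in the first round with $c_n<1/4$. In that round $c_n\ge c_{n-1}/\sqrt2>1/8$, so options 2 and 3 remain active. From then on their intervals coincide.

In both cases the race lasts $n_{\max}+1$ rounds, whereas the claimed bound is $O(\log n_{\max})$ for fixed $\delta$.

## 6. Related Work

The problem, the algorithms and the original statements are due to Busa-Fekete et al. (2013), who attribute their proof technique to Even-Dar et al. (2002). Their supplementary proofs were not available to us, so our comparison is with that technique. Applied directly, it observes that on $\mathcal E$ a pair is resolved once $2c_n<|\Delta_{i,j}|$, that is, once $n>2L/\Delta_{i,j}^2$. This is the factor of four mentioned in the introduction.

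Combining the identity of Wald (1944) with Jensen's inequality to bound the time needed to cross a concave boundary is a classical device of sequential analysis. See Siegmund (1967) and Robbins (1970) for such stopping rules, and Chen (2015) for a general treatment by convexity. We claim no novelty for the device. What we add is its application to PBR-CO, with the last step of the walk absorbed so that the best constant inside the logarithm results.

Theorem 2 is proved by the successive elimination argument that goes back to Paulson (1964) and Even-Dar et al. (2002). Heckel et al. (2016) analyze a closely related elimination algorithm for the same scores, and also prove lower bounds. Our version is arranged so that one pair of implications shows both that the decisions are correct and that the frozen estimates are in the right order.

More recent work studies other algorithms. Bengs et al. (2023) identify a Copeland winner when indifferences are observed. Goldberger & Rudi (2026) obtain asymptotically optimal top-$k$ identification under latent utility models.

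## 7. Conclusion and Future Work

The expected cost of PBR-CO follows from its stopping rule alone, and the remaining guarantees need only one application of Hoeffding's inequality. With separate sampling, the leading factor $1/(2\Delta_{i,j}^2)$ in (1) is valid, and the smallest valid constant inside the logarithm is $2\sqrt e$.

Proposition 3 does not exclude corrections of a different shape. In particular, we leave open whether $\mathbb E[n_{i,j}]\le L/(2\Delta_{i,j}^2)+1$ holds for outcomes in $\{0,1/2,1\}$.

## A. Proofs

### A.1. Proof of Theorem 1(a)

Fix a pair $(i,j)$. Let $N\in\{1,\dots,n_{\max}+1\}$ be its final count, and let $S_n=\sum_{t\le n}(y^t_{i,j}-\frac12)$. The pair was unresolved after round $N-1$, which means $|S_{N-1}|\le\sqrt{(N-1)L/2}$. This also holds for $N=1$. By the Cauchy–Schwarz inequality,

$$
S_N^2\le\Big(\sqrt{N-1}\cdot\sqrt{L/2}+1\cdot\tfrac12\Big)^2\le N\Big(\frac L2+\frac14\Big).
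$$

The event $\{N\ge t\}$ is determined by the rounds before $t$, so it is independent of $y^t_{i,j}$. This gives Wald's identity, $\mathbb E[S_N]=\sum_{t}\Delta_{i,j}\,\mathbf P(N\ge t)=\Delta_{i,j}\,\mathbb E[N]$, where the sum is finite. Therefore

$$
\Delta_{i,j}^2\,(\mathbb E[N])^2=(\mathbb E[S_N])^2\le\mathbb E[S_N^2]\le\Big(\frac L2+\frac14\Big)\mathbb E[N].
$$

Dividing by $\Delta_{i,j}^2\,\mathbb E[N]$ proves (2).

With separate sampling there are $\sum_{i\ne j}n_{i,j}$ comparisons. With shared sampling, the intervals of $(i,j)$ and $(j,i)$ are mirror images about $1/2$, so the two pairs are removed together. There are then $\frac12\sum_{i\ne j}n_{i,j}$ comparisons, and (1) follows from $\frac12(L+\frac12)\le L$. ∎

### A.2. Proof of Theorem 1(b)

Resolved pairs stay resolved, so $C$ and $D$ only grow. Assume $\mathcal E$, and consider all quantities at the end of the run. Let $I$ be optimal for $d$, and recall that $B$ is optimal for $\bar d$.

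Each interval contains both $y_{i,j}$ and $\bar y_{i,j}$, so both $d_i$ and $\bar d_i$ lie in $[w_i,K-z_i]$. Thus $j\lhd i$ implies that $j$ is strictly below $i$ under both scores. Consequently, both $B$ and $I$ contain $C$ and avoid $D$.

Now let $i\notin C\cup D$. Each pair $(i,j)$ is either resolved or still in $A$ after round $n_{\max}+1$. The second possibility is excluded in case (i). In case (ii) it gives $|\bar y_{i,j}-y_{i,j}|\le c_{n_{\max}+1}<|\Delta_{i,j}|$. So $\bar y_{i,j}$ and $y_{i,j}$ are always on the same side of $1/2$, and $\bar d_i=d_i$.

The two scores thus agree wherever $B$ and $I$ differ. Hence

$$
\sum_{i\in B}d_i-\sum_{i\in I}d_i=\sum_{i\in B}\bar d_i-\sum_{i\in I}\bar d_i\ge0,
$$

and $B$ is optimal for $d$. ∎

### A.3. Proof of Theorem 2

Assume $\mathcal E$, so that $|\bar y_i-y_i|\le c_n$ for every option $i$ active in round $n$.

*The decisions are correct.* Suppose that before round $n$ only members of $I$ were selected and only non-members were discarded. Then $G\cap I$ consists of the $\tilde\kappa$ best active options, and $G\setminus I$ consists of the $|G|-\tilde\kappa$ worst. If $i$ is selected in round $n$, then $\ell_i$ exceeds the true scores of at least $|G|-\tilde\kappa$ active options, and hence those of all of $G\setminus I$. Together with the symmetric statement for discarding, this gives

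$$
\begin{aligned}
i\text{ selected in round }n&\ \Longrightarrow\ \bar y_i>y_j+c_n\quad\text{for all }j\in G\setminus I,\\
j\text{ discarded in round }n&\ \Longrightarrow\ \bar y_j<y_i-c_n\quad\text{for all }i\in G\cap I.
\end{aligned}\tag{3}
$$

Neither inequality can hold with $i=j$, so the decisions of round $n$ are correct too. By induction, all of this holds in every round.

*The race ends in time.* If $i\in I$ is active in round $n=m_i$, then $4c_n<g_i$. For every $j\in G\setminus I$ we get

$$
\ell_i\ge y_i-2c_n>y_j+2c_n\ge u_j ,
$$

so $i$ is selected. Symmetrically, each $j\notin I$ is discarded by round $m_j$. These rounds are within the budget, and each active option costs at most $K-1$ comparisons per round.

*The output is $I$.* Let $i\in I$ leave in round $n$, and let $j\notin I$ leave in round $n'$. By (3), their frozen estimates satisfy

$$
\bar y_i>y_j+c_n\ge y_j+c_{n'}\ge\bar y_j\quad\text{if }n\le n',
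$$

$$
\bar y_j<y_i-c_{n'}\le y_i-c_n\le\bar y_i\quad\text{if }n'<n.
$$

Hence $B=I$. ∎
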